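# The Sweeping Process in Alexandrov and Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a closed, geodesically convex set move with finite and continuous retraction in a complete geodesic space of curvature bounded below. We prove that the associated sweeping process has a unique solution, which depends nonexpansively on its initial value. The same holds in the quadratic Wasserstein space over a separable Hilbert space or a closed Riemannian manifold. Neither compactness, nor interior points, nor the existence of nearest points is assumed. In this generality the catching-up algorithm may converge to a wrong curve. As an application we construct, in the same spaces, the gradient flow of a nonnegative, lower semicontinuous, convex function whose domain moves under a condition of Kenmochi's type.

## 1. INTRODUCTION

### 1a. Metric Formulation

A moving convex set $C(t)$, $t\in I=[0,T]$, carries along a point $u(t)$ which moves only when it is forced to. In a Hilbert space this is Moreau's *sweeping process* [13],

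$$-du/dt\in\partial\psi(t,u(t)),\tag{1.1}$$

where $\psi(t,\cdot)$ is the indicator function of $C(t)$. The inclusion says that, to the first order, $u$ recedes from no point of $C(t)$:

$$u(t)\in C(t),\qquad D^+d^2(u(t),z)\le0\quad\text{for every }z\in C(t).\tag{1.2}$$

Here $d$ is the distance and $D^+$ is the upper right derivative in $t$, with $z$ held fixed. In this form the problem makes sense in any metric space $(X,d)$. For instance, $u(t)$ may be a distribution of mass, $d$ a transport distance, and $C(t)$ a constraint on the support, the density or the entropy.

By a *geodesic* we mean a nonconstant shortest path parametrized by arc length from $0$, and $[pq]$ denotes one from $p$ to $q$. A set is *convex* if any two distinct points of it are joined by at least one geodesic lying in it. As in [13], put $e(A,B)=\sup_{x\in A}d(x,B)$ and define the *retraction function* of $C$ by

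$$r(t)=\sup\Big\{\sum_i e(C(t_{i-1}),C(t_i)):\ 0=t_0\le\dots\le t_n=t\Big\}.$$

When $r$ is finite, $e(C(s),C(t))\le r(t)-r(s)$ for $s\le t$. The growth of $C$ is not restricted.

**DEFINITION.** *Let $r$ be finite and continuous. A solution of the sweeping process by $C$ is a continuous $u:I\to X$, with $u(t)\in C(t)$ for all $t$, such that for every $s<T$ and every $z\in C(s)$*

$$d^2(u(t),z)\le d^2(u(s),z)+o\big(t-s+r(t)-r(s)\big)\qquad(t\downarrow s).\tag{1.3}$$

Moreau regarded (1.1) as the model for the equation

$$-du/dt\in\partial\varphi(t,u(t))\tag{1.4}$$

when the domain of the convex function $\varphi(t,\cdot)$ varies. Both problems are well developed in Hilbert spaces; see [9, 16] and the references there.

Less is known outside linear spaces. Bernicot and Venel [3] treat sweeping by prox-regular sets in smooth Riemannian Hilbert manifolds. Di Marino, Maury and Santambrogio [5] sweep a measure by a convex subset of $\mathbf R^n$, possibly with a density bound or with diffusion; see also [12]. Lytchak and Petrunin [11] sweep by balls under an upper curvature bound.

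Under a lower curvature bound there is a general theory for the gradient flow of a *fixed* convex function. It originates with Sharafutdinov [18] and with Perelman and Petrunin; see [1, 10, 15, 17], and [2, 14, 20] for related metric settings. The metric theories of time-dependent functions known to us, such as [8], keep the domain fixed.

The difficulty with a moving set is the following. Moreau's construction, the *catching-up algorithm*, replaces the current point by its nearest point in the next set, and its convergence rests on the nonexpansion of these projections. Under a lower curvature bound, a projection which displaces a point by $h$ may increase its distance from some point of the set by an amount of order $h$. We shall see that these errors can accumulate, so another construction is needed.

### 1b. Hinge Spaces

We isolate the two properties to be used. They are a variant of Savaré's local angle and semiconcavity conditions [17].

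Call a complete geodesic space $X$ a *hinge space*, with constant $\Lambda\ge1$, if a number $\langle\gamma,\eta\rangle$ is assigned to each pair of geodesics with a common origin in such a way that:

**(H1)** for any three geodesics with a common origin, distinct or not, these numbers are the scalar products of three unit vectors of $\mathbf R^3$;

**(H2)** whenever $s,t\le1$ and the left member is defined,

$$d^2(\gamma(s),\eta(t))\le t^2-2st\langle\gamma,\eta\rangle+\Lambda s^2 .$$

For $t>0$, (H2) implies

$$d(\gamma(s),\eta(t))\le t-s\langle\gamma,\eta\rangle+\Lambda s^2/(2t).\tag{1.5}$$

*Alexandrov spaces.* A complete geodesic space of curvature bounded below, of any dimension, is a hinge space, with $\langle\gamma,\eta\rangle$ the cosine of the angle. Indeed, the three angles between three geodesics obey the triangle inequality and have sum at most $2\pi$ [1, 4]. They are therefore the sides of a spherical triangle, which is (H1). Toponogov's hinge comparison reduces (H2) to the case of a hyperbolic plane, where the Hessian of $d^2(\cdot,z)$ is bounded within distance $2$ of $z$.

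*Wasserstein spaces.* Let $M$ be a separable Hilbert space or a closed connected Riemannian manifold. By the semiconcavity of the squared distance, there is $\Lambda\ge 1$ such that

$$d_M^2(\exp_xv,\exp_xw)\le|w|^2-2\,v\cdot w+\Lambda|v|^2$$

whenever $w$ generates a shortest path. The space $\mathcal P_2(M)$, with the distance $W_2$, is complete and geodesic. Each of its geodesics has the form $s\mapsto\operatorname{law}(\exp_x sV)$, where $(x,V)$ is a random tangent vector with $\mathbf E|V|^2=1$ and almost all the paths are shortest [2, Chap. 7; 19, Chap. 7].

Fix one such representation for each geodesic. Let $\langle\gamma,\eta\rangle$ be the supremum of $\mathbf E\,V\cdot W$ over the couplings in which the two vectors have the same base point. Taking expectations gives (H2). The angles $\arccos\langle\gamma,\eta\rangle$ obey the triangle inequality, by the gluing lemma. Three of them have sum at most $2\pi$, since under any joint coupling they are majorized by the angles between three vectors of an $L^2$ space. Thus $\mathcal P_2(M)$ is a hinge space, whatever the sign of the curvature of $M$.

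*Product with a line.* If $X$ is a hinge space, so is $X\times\mathbf R$ with the Euclidean product distance. For geodesics $(\gamma(ps),h+qs)$ and $(\eta(p's),h+q's)$, where $p^2+q^2=p'^2+q'^2=1$, take $pp'\langle\gamma,\eta\rangle+qq'$.

Here and below, a term in which the factor $\langle\cdot,\cdot\rangle$ is multiplied by a zero length is read as zero.

### 1c. Results of Part 2

In Part 2, $X$ is a hinge space and $C$ has nonempty closed convex values and finite continuous retraction. Proposition 2a, the main result, gives a unique solution for every initial value. As in the Hilbert case, the flow is nonexpansive and the length of each solution is majorized by the retraction. Proposition 2g gives Hölder dependence on $C$.

The proof measures the quality of a discrete step by its *loss*, the rate at which it recedes from points of the set. Every long chain of steps contains a portion which is either slow or almost straight, and whose relative duration is bounded below. On a straight portion the space almost splits off a line, and this lets us replace the step by one of very small loss (Section 2d). The mean loss of the chain is thereby reduced by a definite amount. The improved chain is then treated as a single step, and the operation is repeated on a larger scale (Section 2e).

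Section 2h returns to the catching-up algorithm. It converges if each projection increases no distance to a point of the target set. Without this assumption it can converge to a curve which is not the solution. We give an example in $\mathcal P_2(\ell^2)$ with compact sets, Lipschitz retraction and unique nearest points along the algorithm.

### 1d. Results of Part 3

Proposition 3a solves the metric form of (1.4) in every hinge space. The functions $\varphi(t,\cdot)$ are nonnegative, lower semicontinuous and convex, they vary according to a condition of Kenmochi's type [9], and the initial value has finite energy. Their domains may be pairwise disjoint. The proof applies Proposition 2a to a moving epigraph.

## 2. SWEEPING BY A CONVEX SET

### 2a. Existence Theorem and Nonexpansion

From now on $X$ is a hinge space and $c=15\Lambda$.

**PROPOSITION 2a.** *Let $C$ have nonempty closed convex values in $X$ and a finite continuous retraction function $r$. For every $a\in C(0)$ the sweeping process has exactly one solution $u$ with $u(0)=a$. The distance between two solutions is nonincreasing. If $s\le t$ and $\sigma=r(t)-r(s)$, then*

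$$d(u(s),u(t))\le\sigma,\tag{2.1}$$

$$d(u(t),z)\le d(u(s),z)+c\,\sigma(\sigma/\rho)^{1/4}\tag{2.2}$$

*for all $z\in C(s)$ and $0<\rho\le\min\{1,d(u(s),z)\}$.*

*If $r$ is absolutely continuous, $u$ is also the only absolutely continuous curve starting at $a$ which satisfies (1.2) for almost every $t$.*

Uniqueness follows from a standard midpoint argument. Let $u,v$ be solutions and let $m\in C(s)$ be a midpoint of $u(s)$ and $v(s)$. Then

$$d^2(u(t),v(t))\le2d^2(u(t),m)+2d^2(v(t),m),\tag{2.3}$$

with equality at $t=s$. In the variable $t+r(t)$, the continuous function $d^2(u,v)$ thus has a nonpositive upper right derivative everywhere. Hence it is nonincreasing.

The same inequality applies to absolutely continuous curves satisfying (1.2) almost everywhere. Since (1.3) implies (1.2) wherever $r$ is differentiable, the last assertion will follow from (2.1).

Existence and the estimates (2.1), (2.2) occupy Sections 2b to 2f.

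### 2b. Almost Aligned Points

Given two points $b^-,b^+$, define the *defect* of $p$ by

$$\Delta(p)=d(b^-,p)+d(p,b^+)-d(b^-,b^+).$$

The next lemma says that the defect varies slowly where it is small. It is a form of the strainer estimates of [4].

**LEMMA 2b.** *Let $0<\theta\le1$, $0<D\le d(p,b^\pm)\le1$ and $\Delta(p)\le\theta D$. For any geodesics $\gamma^\pm=[pb^\pm]$ and any geodesic $\zeta$ issuing from $p$,*

$$|\langle\gamma^-,\zeta\rangle+\langle\gamma^+,\zeta\rangle|\le2\Lambda\theta^{1/4}.\tag{2.4}$$

*If $d(p,q)\le\theta D$, then*

$$\Delta(q)\le\Delta(p)+3\Lambda\theta^{1/4}d(p,q).\tag{2.5}$$

*Proof.* Put $s=D\sqrt\theta$. Passing through $\gamma^-(s)$ and using (1.5), we get

$$d(b^-,b^+)\le d(b^-,p)-s+d(p,b^+)-s\langle\gamma^-,\gamma^+\rangle+\Lambda s^2/(2D).$$

Hence $1+\langle\gamma^-,\gamma^+\rangle\le2\Lambda\sqrt\theta$. By (H1), the left member of (2.4) is at most $(2+2\langle\gamma^-,\gamma^+\rangle)^{1/2}$, which proves (2.4).

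Now take $\zeta=[pq]$ and add the inequalities (1.5) for $d(q,b^-)$ and $d(q,b^+)$. This gives

$$\Delta(q)-\Delta(p)\le2\Lambda\theta^{1/4}d(p,q)+\Lambda d^2(p,q)/D,$$

and (2.5) follows. ∎

### 2c. Steps and Chains

Until the change of variable at the end of Section 2f, we assume

$$e(C(s),C(t))\le t-s\qquad(s\le t).\tag{2.6}$$

Fix $L\in\,]1,2]$. A *step* from $(s,x)$ to $(t,y)$ consists of times $s<t$ and points $x\in C(s)$, $y\in C(t)$ with $d(x,y)\le L(t-s)$. As $L>1$, there is a step from any such $(s,x)$ to any later time. A *chain* is a finite succession of steps.

For $\alpha\ge0$ and $\rho>0$, we speak of an *$(\alpha,\rho)$-step*, and call $\alpha$ its *loss*, if

$$d(y,z)\le d(x,z)+\alpha(t-s)\quad\text{for all }z\in C(s)\text{ with }d(x,z)\ge\rho.\tag{2.7}$$

This property persists when $\alpha$ or $\rho$ is increased, and every step has it with $\alpha=2$. It is enough to check (2.7) when $d(x,z)=\rho$. For a more distant $z$, use the point at distance $\rho$ from $x$ on a geodesic $[xz]\subset C(s)$.

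**LEMMA 1(2c).** *Let $0<\rho\le1$ and $\alpha\ge0$. Suppose that a step from $(s,x)$ to $(s+\sigma,y)$ satisfies $d(y,w)\le d(x,w)+\alpha\sigma$ for all $w\in C(s+\sigma)$ with $d(x,w)\le\rho$. Then it is an $(\alpha+c(\sigma/\rho)^{1/4},\rho)$-step.*

*Proof.* If $\sigma\ge\rho/32$, the asserted loss exceeds $2$. Otherwise let $z\in C(s)$ with $d(x,z)=\rho$. Take a midpoint $m\in C(s)$ of $x$ and $z$, and $w\in C(s+\sigma)$ with $d(m,w)\le2\sigma$. Then $d(x,w)\le\rho$.

Apply (2.5) with $b^-=x$, $b^+=z$, $p=m$, $D=\rho/2$ and $\theta=4\sigma/\rho$. We obtain

$$d(y,z)\le d(x,w)+d(w,z)+\alpha\sigma\le\rho+c\sigma(\sigma/\rho)^{1/4}+\alpha\sigma.\qquad∎$$

The next lemma merges a chain into one step. It is essential that the mean loss appears with coefficient one.

**LEMMA 2(2c).** *Let $0<\rho\le1$, and let $(t_k,x_k)_{0\le k\le n}$ be a chain whose step from $t_k$ to $t_{k+1}$ is an $(\alpha_k,\rho/4)$-step. Put*

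$$\sigma=t_n-t_0,\qquad\bar\alpha=\sigma^{-1}\sum_k\alpha_k(t_{k+1}-t_k).$$

*Then the step from $(t_0,x_0)$ to $(t_n,x_n)$ is an $(\bar\alpha+c(\sigma/\rho)^{1/4},\rho)$-step.*

*Proof.* Again we may suppose $\sigma<\rho/32$. Let $z\in C(t_0)$ with $d(x_0,z)=\rho$, and let $m_0\in C(t_0)$ be a midpoint of $x_0$ and $z$. Choose successively $m_{k+1}\in C(t_{k+1})$ with $d(m_k,m_{k+1})\le2(t_{k+1}-t_k)$.

All the distances $d(x_j,m_k)$ and $d(m_k,z)$ lie in $[\rho/4,1]$. The defect of $m_k$ relative to $x_{k+1}$ and $z$ is at most $8\sigma$. Put $F_k=d(x_k,m_k)+d(m_k,z)$. We use (2.5) with $D=\rho/4$ and $\theta=32\sigma/\rho$, and then (2.7) with the point $m_k$:

$$\begin{aligned}F_{k+1}&\le d(x_{k+1},m_k)+d(m_k,z)+6\Lambda\theta^{1/4}(t_{k+1}-t_k)\\&\le F_k+\big(\alpha_k+c(\sigma/\rho)^{1/4}\big)(t_{k+1}-t_k).\end{aligned}$$

Since $F_0=\rho$ and $d(x_n,z)\le F_n$, summation ends the proof. ∎

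**LEMMA 3(2c).** *Let $C$ and $C'$ have nonempty closed convex values, satisfy (2.6), and be at Hausdorff distance at most $\mu\ge0$ at all times. Let $(t_k,x_k)$ and $(t_k,y_k)$, $0\le k\le n$, be chains of $(\alpha,\rho)$-steps for $C$ and $C'$ respectively, with durations at most $\tau$. Then*

$$d(x_k,y_k)\le d(x_0,y_0)+2\rho+4\tau+(8n+10)\mu+2\alpha(t_n-t_0).\tag{2.8}$$

*Proof.* If $d(x_k,y_k)<2\rho+10\mu$, the next distance is at most $2\rho+10\mu+4\tau$.

Otherwise choose $\bar y\in C(t_k)$ within $2\mu$ of $y_k$, a midpoint $m\in C(t_k)$ of $x_k$ and $\bar y$, and $m'\in C'(t_k)$ within $2\mu$ of $m$. Both $d(x_k,m)$ and $d(y_k,m')$ are at least $\rho$. Therefore

$$\begin{aligned}d(x_{k+1},y_{k+1})&\le d(x_k,m)+2\mu+d(m',y_k)+2\alpha(t_{k+1}-t_k)\\&\le d(x_k,y_k)+8\mu+2\alpha(t_{k+1}-t_k).\end{aligned}$$

These two alternatives give (2.8) by induction. ∎

### 2d. Correction of a Straight Step

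**PROPOSITION 2d.** *For every $\varepsilon\in\,]0,1[$ and $M\ge1$ there is $\theta>0$ with the following property. Let $K$ be closed and convex, $y\in K$, $x\in X$, $\sigma>0$ and $d(x,y)\le2\sigma$. Suppose that there are points $b^\pm$ such that $d(b^-,x)$ and $d(y,b^+)$ belong to $[\sigma/\theta,1/2]$ and*

$$d(b^-,x)+d(x,y)+d(y,b^+)\le d(b^-,b^+)+\theta\sigma.\tag{2.9}$$

*Then there is $x'\in K$ with $d(x,x')\le d(x,y)$ and*

$$d(x',z)\le d(x,z)+\varepsilon\sigma\quad\text{for all }z\in K\text{ with }d(x,z)\le M\sigma.\tag{2.10}$$

The point $x'$ will be obtained by letting $y$ slide in $K$ away from $b^+$. The control of angles in the third part of the proof follows an idea from the construction of gradient flows [17].

*Proof.* Take $\sigma$ as the unit of length and put $\ell=d(x,y)\le2$. We may suppose $\ell\ge\varepsilon$, since otherwise $x'=y$ will do. Let $\Omega$ be the open ball of center $y$ and radius $R=M+5$, and put

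$$f(p)=d(p,b^+)-d(y,b^+).$$

For small $\theta$, all the lengths used below are at most $1$ in the original unit. So (H2) and Lemma 2b, which are otherwise homogeneous, remain available.

The symbol $o(1)$ denotes a quantity tending to zero with $\theta$, uniformly over the configurations and points considered, when $\Lambda,M,\varepsilon$ and the integers $N,n$ introduced below are fixed. The constants in $O(\cdot)$ depend only on $\Lambda$ and $M$.

(1) *The function $f$ is almost affine.* Let $\zeta$ be a geodesic issuing from $p\in\Omega$, let $q=\zeta(s)\in\Omega$, and let $\gamma^\pm=[pb^\pm]$. We claim that

$$f(\zeta(s))-f(p)=-s\big(\langle\gamma^+,\zeta\rangle+o(1)\big).\tag{2.11}$$

On $\Omega$ one has $\Delta\le\theta+2R$ and $d(\cdot,b^\pm)\ge1/\theta-R-2$. Lemma 2b thus applies throughout $\Omega$ with a parameter which is $o(1)$. By (1.5) and (2.4),

$$f(q)-f(p)\le-s\langle\gamma^+,\zeta\rangle+s\,o(1),\qquad d(q,b^-)-d(p,b^-)\le s\langle\gamma^+,\zeta\rangle+s\,o(1).$$

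The sum of the two left members is $\Delta(q)-\Delta(p)$. This is at least $-s\,o(1)$, by (2.5) with $p$ and $q$ exchanged. The claim follows.

(2) *The space almost splits.* We claim that, for $z\in\Omega$,

$$d^2(x,z)=d^2(y,z)-2\ell f(z)+\ell^2+o(1).\tag{2.12}$$

Divide a geodesic $[yx]$ into $N$ equal parts by points $y=p_0,\dots,p_N=x$. By (2.9), $f(x)\ge\ell-\theta$. As $f$ is 1-Lipschitz, $f(p_j)=j\ell/N+O(\theta)$.

At $p_j$, let $\zeta=[p_jp_{j+1}]$ and $\eta=[p_jz]$. Formula (2.11) gives $\langle\gamma^+,\zeta\rangle=-1+o(1)$. By (H1), $\langle\zeta,\eta\rangle=-\langle\gamma^+,\eta\rangle+o(1)$. A second use of (2.11) yields

$$d(p_j,z)\langle\zeta,\eta\rangle=f(z)-j\ell/N+o(1).$$

Hence, by (H2),

$$d^2(p_{j+1},z)\le d^2(p_j,z)-\frac{2\ell}N\Big(f(z)-\frac{j\ell}N\Big)+O(N^{-2})+o(1).$$

Summation shows that the left member of (2.12) exceeds the right one by at most $O(1/N)+o(1)$. Now make the same computation from $p_{j+1}$ to $p_j$, where $\langle\gamma^+,\zeta\rangle=1+o(1)$. It gives the opposite inequality with the same error. Since $N$ is arbitrary, (2.12) follows.

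(3) *Sliding in $K$.* Fix an integer $n\ge2$ and put $y_0=y$. Given $y_{k-1}$, consider on $K$ the function

$$G(p)=\tfrac n2\,d^2(y_{k-1},p)-\ell f(p),$$

which is continuous and bounded below. Since $K$ is complete, Ekeland's principle [6] provides $y_k\in K$ such that

$$G(y_k)\le G(y_{k-1}),\qquad G(p)\ge G(y_k)-\theta\,d(p,y_k)\quad(p\in K).$$

Put $v_k=n\,d(y_{k-1},y_k)$. The first inequality gives $v_k\le2\ell\le4$, so $y_0,\dots,y_n\in\Omega$. Choose geodesics $\zeta_k^\pm=[y_ky_{k\pm1}]$ in $K$.

Let $z\in K\cap\Omega$, $z\ne y_k$, and let $\eta=[y_kz]\subset K$. Insert $p=\eta(s)$ in the second inequality. Bound $d^2(y_{k-1},\eta(s))$ by (H2), use (2.11) both at $\eta(s)$ and at $z$, divide by $s$ and let $s\downarrow0$. The result is

$$v_k\langle\zeta_k^-,\eta\rangle\le\ell\,\frac{f(y_k)-f(z)}{d(y_k,z)}+o(1).\tag{2.13}$$

With $\eta=\zeta_k^-$ this gives

$$v_k\le\ell+o(1),\qquad v_k^2/n\le\ell\big(f(y_k)-f(y_{k-1})\big)+o(1).\tag{2.14}$$

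With $\eta=\zeta_k^+$, and (2.14) at the index $k+1$, it gives

$$v_kv_{k+1}\langle\zeta_k^-,\zeta_k^+\rangle\le-v_{k+1}^2+o(1).$$

These conclusions are trivial if the geodesic taken for $\eta$ degenerates to a point. Define $w_k\ge0$, for $1\le k<n$, by

$$w_k^2=v_k^2+v_{k+1}^2+2v_kv_{k+1}\langle\zeta_k^-,\zeta_k^+\rangle.$$

Then $w_k^2\le v_k^2-v_{k+1}^2+o(1)$, so $\sum w_k^2\le16+o(1)$ and $\sum w_k\le4\sqrt n+o(1)$.

For any $\eta$ as above, (H1) implies

$$-v_{k+1}\langle\zeta_k^+,\eta\rangle\le v_k\langle\zeta_k^-,\eta\rangle+w_k.$$

Together with (H2) and (2.13), this yields, for $1\le k<n$ and every $z\in K\cap\Omega$,

$$d^2(y_{k+1},z)\le d^2(y_k,z)+\frac{2\ell}n\big(f(y_k)-f(z)\big)+\frac{4R\,w_k}n+\frac{16\Lambda}{n^2}+o(1).$$

The passage from $y_0$ to $y_1$ changes $d^2(\cdot,z)$ by $O(1/n)$. Also $f(y_k)\le k\ell/n+o(1)$, by (2.14). Summing and using (2.12), we find

$$\begin{aligned}d^2(y_n,z)&\le d^2(y,z)-2\ell f(z)+\ell^2+O(n^{-1/2})+o(1)\\&=d^2(x,z)+O(n^{-1/2})+o(1).\end{aligned}\tag{2.15}$$

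Moreover, (2.14) gives $d^2(y,y_n)\le\sum v_k^2/n\le\ell f(y_n)+o(1)$. So (2.12), with $z=y_n$, shows that

$$d^2(x,y_n)\le\ell^2-d^2(y,y_n)+o(1).\tag{2.16}$$

(4) *Choice of $x'$.* Choose first $n$, then $\theta$, so that the errors in (2.15) and (2.16) are at most $\varepsilon^2/4$. Then $d(y_n,z)\le d(x,z)+\varepsilon/2$ on $K\cap\Omega$.

If $d(y,y_n)\ge\varepsilon/2$, take $x'=y_n$; by (2.16), $d(x,x')\le\ell$. Otherwise take $x'=y$. In both cases (2.10) holds. ∎

### 2e. Reduction of the Loss

**PROPOSITION 2e.** *Assume (2.6). For every $\alpha>0$ there are $M,\tau_0>0$ with the following property. Whenever $0<\tau\le\tau_0$, $[s,s+\tau]\subset I$ and $x\in C(s)$, there is an $(\alpha,M\tau)$-step from $(s,x)$ to the time $s+\tau$.*

*Proof.* Call $\alpha$ *attainable* if it has this property. The number $2$ is attainable, and so is any number greater than an attainable one.

Fix $\varepsilon\in\,]0,1[$. We shall find an integer $N$, independent of $\alpha$, such that

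$$\alpha>\varepsilon\text{ attainable}\quad\Longrightarrow\quad\text{every }\alpha'>\alpha-(\alpha-\varepsilon)/N\text{ is attainable}.\tag{2.17}$$

This forces the infimum of the attainable numbers to be at most $\varepsilon$, which proves the proposition.

Put $M_1=(2c/\varepsilon)^4$, and let $\theta$ be given by Proposition 2d for $\varepsilon/2$ and $M_1$. Choose an integer $Q\ge1/(\varepsilon\theta)$ and put $B=2Q+1$. Choose an integer $J\ge2B/\theta$ and put $N=B^J$.

Let $\alpha>\varepsilon$ be attainable, with constants $M,\tau_0$, and let $\tau\le\min\{\tau_0,1/4,1/M_1\}$. Starting from $(s,x)$, form a chain $(t_k,x_k)_{0\le k\le N}$ of $(\alpha,M\tau/N)$-steps, with $t_k=s+k\tau/N$.

*We claim that, for some $i<j$, there is an $(\varepsilon,M_1\tau)$-step from $(t_i,x_i)$ to the time $t_j$.*

This is clear if $d(x_i,x_j)\le\varepsilon(t_j-t_i)$ for some $i<j$. Suppose that there is no such pair. We use the pigeonhole argument of coarse differentiation [7].

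For $0\le h\le J$, let $\lambda_h$ be the length of the polygon through those $x_k$ whose index is divisible by $B^h$. Then $2\tau\ge\lambda_0\ge\dots\ge\lambda_J\ge0$, so $\lambda_h-\lambda_{h+1}\le2\tau/J$ for some $h<J$.

The edges of the $h$-th polygon have duration $\sigma=B^h\tau/N$, and they form $\tau/(B\sigma)$ consecutive blocks of $B$ edges. For one block, with ends $b^-$ and $b^+$, the length exceeds $d(b^-,b^+)$ by at most $2B\sigma/J\le\theta\sigma$. Let $x_i,x_j$ be the ends of its middle edge. They satisfy (2.9) in the roles of $x,y$, and

$$\sigma/\theta\le\varepsilon Q\sigma\le d(b^-,x_i),\ d(x_j,b^+)\le2\tau\le1/2.$$

Proposition 2d, with $K=C(t_j)$, provides a point $x'$ with $d(x_i,x')\le d(x_i,x_j)\le L\sigma$. By Lemma 1(2c), the step from $(t_i,x_i)$ to $(t_j,x')$ is an $(\varepsilon/2+cM_1^{-1/4},M_1\sigma)$-step. Since $cM_1^{-1/4}=\varepsilon/2$, the claim is proved.

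Now follow the original chain up to $t_i$ and take the step given by the claim. If $t_j<s+\tau$, finish with one $(\alpha,M\tau)$-step. As $t_j-t_i\ge\tau/N$, the mean loss of this new chain is at most $\alpha-(\alpha-\varepsilon)/N$.

Let $M'\ge4\max\{M,M_1\}$ and suppose also $\tau\le1/M'$. Lemma 2(2c) merges the chain into an $(\alpha'',M'\tau)$-step with

$$\alpha''=\alpha-(\alpha-\varepsilon)/N+cM'^{-1/4}.$$

Taking $M'$ large proves (2.17). ∎

### 2f. Proof of the Existence Theorem

First assume (2.6). For each $n$, apply Proposition 2e with $L=1+1/n$ and $\alpha=1/n$. It provides a chain $u_n$ of $(1/n,1/n)$-steps, starting from $(0,a)$, on a dyadic subdivision of $I$ whose mesh tends to zero as $n\to\infty$. All these are also steps for $L=2$.

Fix $\rho\in\,]0,1]$ and dyadic times $s<t$. By Lemma 2(2c), for large $n$ the step from $(s,u_n(s))$ to $(t,u_n(t))$ is a

$$\big(1/n+c((t-s)/\rho)^{1/4},\ \rho\big)\text{-step}.\tag{2.18}$$

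Apply Lemma 3(2c), with $\mu=0$, on a fixed dyadic subdivision of mesh $\sigma$. At each of its points,

$$\limsup_{m,n\to\infty}d(u_m(t),u_n(t))\le2\rho+4\sigma+2cT(\sigma/\rho)^{1/4}.$$

Let $\sigma\to0$ and then $\rho\to0$. We see that $u_n(t)$ is a Cauchy sequence for every dyadic $t$. Its limit $u(t)$ belongs to $C(t)$, and $u$ extends to a 1-Lipschitz curve on $I$.

For an arbitrary $t>0$, take dyadic times $s\uparrow t$. Since $d(u(s),C(t))\le t-s$, we get $u(t)\in C(t)$.

Passing to the limit in (2.18) gives (2.2), with $\sigma=t-s$, for dyadic times and $\rho<d(u(s),z)$. For arbitrary $s<t$, take dyadic times $s_j\downarrow s$ and $t_j\to t$. By (2.6), each $z\in C(s)$ is a limit of points $z_j\in C(s_j)$, so the inequality persists. The case $\rho=d(u(s),z)$ follows by continuity.

Now drop (2.6). For $0<\varepsilon\le1$, the function $\pi_\varepsilon(t)=r(t)+\varepsilon t$ is a homeomorphism onto its range, and $C\circ\pi_\varepsilon^{-1}$ satisfies (2.6). We obtain a continuous selection of $C$ which starts at $a$ and satisfies (2.1) and (2.2) with $\sigma=\pi_\varepsilon(t)-\pi_\varepsilon(s)$.

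These inequalities imply (1.3): use (2.1) if $z=u(s)$, and (2.2) otherwise. By uniqueness, the curve does not depend on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof of Proposition 2a. ∎

*Remark.* Moreau's theory admits jumps of $r$. Here they cannot be admitted in general. On the round two-sphere, let a closed hemisphere shrink at once to its equator, which is convex in our sense. A rule for crossing this jump that left the equator at rest would retract a disk onto its boundary. It could not be continuous, still less nonexpansive.

### 2g. Dependence on the Moving Set

**PROPOSITION 2g.** *Let $C,C'$ satisfy the assumptions of Proposition 2a, with retraction functions $r,r'$, and let $u,u'$ be respective solutions. Suppose that the Hausdorff distance of $C(t)$ and $C'(t)$ is at most $\mu\in\,]0,1]$ for all $t$. Then*

$$d(u(t),u'(t))\le d(u(0),u'(0))+A\mu^{1/6},$$

*where $A$ depends only on $\Lambda$ and $r(T)+r'(T)$.*

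*Proof.* Use the variable $r(t)+r'(t)+t/T$. Its range has length $S=r(T)+r'(T)+1$, and both multifunctions now satisfy (2.6). Divide this range into $n=\lceil\mu^{-5/6}\rceil$ parts of length $\tau=S/n$, and put $\rho=\mu^{1/6}$.

By (2.1) and (2.2), both solutions define chains of $(cS^{1/4}\mu^{1/6},\rho)$-steps. Apply (2.8). Between the points of subdivision, the distance varies by at most $2\tau$. ∎

We do not claim that this exponent, or the one in the next proposition, is optimal.

### 2h. Successive Projections

Given $0=t_0<\dots<t_n=T$, the catching-up algorithm starts from $x_0=a$ and takes for $x_{k+1}$ a nearest point to $x_k$ in $C(t_{k+1})$.

**PROPOSITION 2h.** (i) *Under the assumptions of Proposition 2a, suppose that these nearest points exist and satisfy*

$$d(x_{k+1},z)\le d(x_k,z)\quad\text{for all }z\in C(t_{k+1}).\tag{2.19}$$

*If all the increments $r(t_{k+1})-r(t_k)$ are at most $h\in\,]0,1]$, then $d(x_k,u(t_k))\le Ah^{1/5}$, where $A$ depends only on $\Lambda$ and $r(T)$.*

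(ii) *In $\mathcal P_2(\ell^2)$ there is a moving compact convex set with Lipschitz retraction for which the algorithm is uniquely defined on the uniform dyadic subdivisions and converges to a curve different from the solution.*

*Proof of* (i). Use the variable $r(t)+ht/T$ and put $\rho=h^{1/5}$. By Lemma 1(2c) and by (2.2), both $(x_k)$ and $(u(t_k))$ are chains of $(c(2h/\rho)^{1/4},\rho)$-steps, with durations at most $2h$. Apply (2.8) with $\mu=0$.

*Proof of* (ii). For convenience the time interval is $[-1,1]$. Identify the real space $\ell^2$ with $\mathbf R\times\mathbf R\times\ell^2(\mathbf C)$, and let $(e_k)_{k\ge0}$ be the usual basis of the last factor. Write

$$[p,q,w]=\tfrac12\big(\delta_{(p,q,w)}+\delta_{(p,-q,-w)}\big).$$

The distance of $[p,q,w]$ and $[p',q',w']$ is the smaller of the Hilbert distances from $(p,q,w)$ and from $(p,-q,-w)$ to $(p',q',w')$.

Put $h_k=2^{-k}$ and $w_k(t)=2h_k\exp(i\pi t/h_k)\,e_k$, so that $w_k(t+h_k)=-w_k(t)$. The closed convex hull $W(t)$ of the points $w_k(t)$ is compact and contains $0$. It is $2\pi$-Lipschitz in $t$ for the Hausdorff distance. For $0\le t\le1$ define

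$$C(t)=\{[q-t,q,w]:\ 0\le q\le1,\ w\in W(t)\}.$$

Any two of these pairs $(q,w)$ have a nonnegative scalar product. Thus $C(t)$ is isometric to the compact convex set $\widetilde C(t)$ of the triples $(q-t,q,w)$, and it is convex in $\mathcal P_2(\ell^2)$.

For $-1\le t<0$ let $C(t)=\{[0,0,g(t)]\}$, where $g$ is the piecewise affine path with $g(-h_k)=w_k(0)$. This path has speed $2\sqrt5$ and tends to $0$. Hence the retraction of $C$ is Lipschitz on $[-1,1]$.

For $t\ge0$ the solution is

$$u(t)=[-t/2,\,t/2,\,0].$$

Indeed, the vector $(-1,1,0)$ is orthogonal to all differences of points of $\widetilde C(t)$, which gives (1.3).

Now run the algorithm with mesh $h=h_k$. At the time $-h$ it is at $[0,0,w_k(0)]$, and it remains there at the time $0$. Suppose that at a time $t\ge0$ it is at $[q-t,q,w_k(t)]$, with $0\le q\le h/2$. We compare the two representatives of this point.

- The triple $(q-t,q,w_k(t))$ is at distance at least $2h$ from $\widetilde C(t+h)$, because $w_k(t)$ has a nonpositive scalar product with every element of $W(t+h)$.
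- The triple $(q-t,-q,w_k(t+h))$ has the projection $(-t-h/2,\,h/2,\,w_k(t+h))$ on $\widetilde C(t+h)$, at distance $\sqrt2\,(q+h/2)<2h$.

The nearest point in $C(t+h)$ is therefore unique, and it has the same form with $q=h/2$. As $k\to\infty$, the discrete solutions converge on $[0,1]$ to $[-t,0,0]$, which is not $u(t)$ for $t>0$. ∎

Condition (2.19) holds in the Wasserstein space over a separable Hilbert space for closed sets which are convex along the generalized geodesics with any base point. Along these curves the squared distance from the base satisfies the Hilbert convexity inequality [2, Sect. 9.2], so the usual proof of the projection theorem applies.

## 3. CONVEX FUNCTIONS WITH A MOVING DOMAIN

### 3a. Existence Theorem

A function $X\to\,]-\infty,+\infty]$ is called *convex* if any two distinct points where it is finite are joined by a geodesic along which it is convex. The metric form of (1.4) is the evolution variational inequality [2, 14]

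$$\tfrac12D^+d^2(u(t),z)+\varphi(t,u(t))\le\varphi(t,z)\quad\text{for every }z\in X.\tag{3.1}$$

**PROPOSITION 3a.** *Let $X$ be a hinge space. For each $t\in I$, let $\varphi(t,\cdot):X\to[0,+\infty]$ be lower semicontinuous and convex. Suppose that there are nonnegative functions $\omega\in L^2(I)$ and $\beta\in L^1(I)$ such that, whenever $s<t$ and $\varphi(s,x)<\infty$, some point $x'$ satisfies*

$$d(x,x')\le(1+\varphi(s,x))^{1/2}\int_s^t\omega,\qquad\varphi(t,x')\le\varphi(s,x)+(1+\varphi(s,x))\int_s^t\beta.\tag{3.2}$$

*If $\varphi(0,a)<\infty$, there is exactly one absolutely continuous curve $u$ such that $u(0)=a$, the function $\varphi(t,u(t))$ is bounded, and (3.1) holds for almost every $t$. Its metric speed $|u'|$ belongs to $L^2(I)$. The distance between two such solutions is nonincreasing.*

Nonexpansion and uniqueness follow from (2.3), on taking the midpoint of a geodesic along which $\varphi(t,\cdot)$ is convex.

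We shall use the fact that (3.1) is *local*. For $z\ne u(t)$ in the domain of $\varphi(t,\cdot)$, it reads

$$D^+d(u(t),z)\le\frac{\varphi(t,z)-\varphi(t,u(t))}{d(u(t),z)}.\tag{3.3}$$

Move $z$ towards $u(t)$ on a geodesic along which $\varphi(t,\cdot)$ is convex. The left member does not decrease and the right member does not increase. It is therefore enough to prove (3.3) at one point of this geodesic other than $u(t)$.

In Sections 3b and 3c we replace nonnegativity by a uniform lower bound on $\varphi$, and we replace (3.2) by

$$d(x,x')\le\int_s^t\omega,\qquad\varphi(t,x')\le\varphi(s,x).\tag{3.4}$$

Section 3d reduces the proposition to that case.

### 3b. Sweeping by the Epigraph

The link between descent curves and moving level sets is classical. We use a version of it in the hinge space $X\times\mathbf R$. For $\lambda>0$, consider the nonempty closed convex sets

$$C_\lambda(t)=\{(x,h):\ h\ge\lambda\varphi(t,x)+t/\lambda\}.$$

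By (3.4), their retraction over $[s,t]$ is at most $\int_s^t(\omega^2+\lambda^{-2})^{1/2}$. Write the solution of the sweeping process starting at $(a,\lambda\varphi(0,a))$ as $(u_\lambda(t),\lambda g_\lambda(t)+t/\lambda)$. Then $g_\lambda(t)\ge\varphi(t,u_\lambda(t))$.

Inequality (2.1) gives $|u_\lambda'|^2+(\lambda g_\lambda'+1/\lambda)^2\le\omega^2+\lambda^{-2}$, that is,

$$|u_\lambda'|^2+2g_\lambda'+\lambda^2g_\lambda'^2\le\omega^2\quad\text{a.e.}\tag{3.5}$$

Since $\varphi$ is bounded below, the functions $g_\lambda$ are uniformly bounded, and $|u_\lambda'|$ and $\lambda g_\lambda'$ are bounded in $L^2(I)$. In particular $k_\lambda=1+\lambda^2g_\lambda'$ tends to $1$ in $L^2(I)$ as $\lambda\to0$.

Apply (1.2) with the point $(z,\lambda\nu+t/\lambda)$. For almost every $t$ we obtain

$$\tfrac12D^+d^2(u_\lambda(t),z)\le k_\lambda(t)(\nu-g_\lambda(t))\quad\text{whenever }\varphi(t,z)\le\nu<\infty.\tag{3.6}$$

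Given two parameters $\lambda,\mu$, take $\nu=(g_\lambda(t)+g_\mu(t))/2$. By convexity, some midpoint $z$ of $u_\lambda(t)$ and $u_\mu(t)$ satisfies $\varphi(t,z)\le\nu$. Then (2.3) and (3.6) give

$$\frac d{dt}\,d^2(u_\lambda,u_\mu)\le2(k_\lambda-k_\mu)(g_\mu-g_\lambda)\quad\text{a.e.}$$

The right member tends to zero in $L^1(I)$ as $\lambda,\mu\to0$. Hence $u_\lambda$ converges uniformly to a curve $u$. By the bound on the speeds, $u$ is absolutely continuous with $|u'|\in L^2(I)$.

Restrict $\lambda$ to a sequence tending to zero and put $g=\liminf g_\lambda$. Lower semicontinuity and (3.5) give, for every $t$,

$$\varphi(t,u(t))\le g(t)\le\varphi(0,a)+\tfrac12\int_0^t\omega^2.\tag{3.7}$$

### 3c. The Limiting Inequality

One cannot simply integrate (3.6), because a fixed point $z$ may leave the domain at once. We use a moving midpoint, as in Lemma 2(2c).

Let $s<T$ be a Lebesgue point of $g$ and $\omega$ at which $u$ has a finite metric speed. For $z=u(s)$, (3.1) is immediate. By locality, it remains to treat points $z$ with $\varphi(s,z)<\infty$ and $0<D=d(u(s),z)\le1$. Put

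$$\nu=\tfrac12\big(\varphi(s,u(s))+\varphi(s,z)\big),$$

and choose a midpoint $m(s)$ of $u(s)$ and $z$ with $\varphi(s,m(s))\le\nu$.

For $t\ge s$, the sets $\{\varphi(t,\cdot)\le\nu\}$ are nonempty, closed and convex. By (3.4), their retraction over any interval is majorized by the integral of $\omega$. Proposition 2a therefore continues $m(s)$ as a curve with $\varphi(t,m(t))\le\nu$ and $|m'|\le\omega$. Put

$$F_\lambda(t)=d(u_\lambda(t),m(t))+d(m(t),z).$$

Fix $\varepsilon>0$. If $h$ and $\lambda$ are small enough, then on $[s,s+h]$ the points $u_\lambda(t)$ and $m(t)$ are as close as we wish to $u(s)$ and $m(s)$. Both distances in $F_\lambda$ are then close to $D/2$, and the defect of $m(t)$ is small.

To estimate an increment of $F_\lambda$, first move $u_\lambda$ and use (3.6) with the point $m(t)$. Then move $m$ and use (2.5). For almost every $t\in[s,s+h]$ this gives

$$F_\lambda'\le\frac{k_\lambda(\nu-g_\lambda)}{d(u_\lambda,m)}+\varepsilon\omega\le\frac2D\,k_\lambda(\nu-g_\lambda)+\varepsilon(|k_\lambda|+\omega),$$

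where the second inequality uses the uniform bound on $g_\lambda$.

We have $F_\lambda(s)\to D$ and $F_\lambda(s+h)\ge d(u_\lambda(s+h),z)$. Integration and Fatou's lemma yield

$$d(u(s+h),z)-D\le\frac2D\int_s^{s+h}(\nu-g)+\varepsilon\int_s^{s+h}(1+\omega).$$

Divide by $h$, let $h\downarrow0$, and then let $\varepsilon\downarrow0$. By (3.7),

$$D^+d(u(s),z)\le\frac{2(\nu-g(s))}D\le\frac{\varphi(s,z)-\varphi(s,u(s))}D.$$

This is (3.3). So $u$ is a solution under the assumption (3.4).

### 3d. The General Case

Divide $I$ into finitely many intervals on each of which $\int(\beta+\omega^2)\le1/8$. Solutions on successive intervals can be joined, since their energy is finite at every time. It is therefore enough to treat one such interval, which we again call $[0,T]$.

Put $E=1+\varphi(0,a)$ and $H(t)=4E\exp\int_0^t\beta$, so that $4E\le H(t)\le8E$. Define

$$\hat\varphi(t,x)=\begin{cases}1+\varphi(t,x)-8E\int_0^t\beta&\text{if }1+\varphi(t,x)\le H(t),\\+\infty&\text{otherwise.}\end{cases}$$

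This function is uniformly bounded below, and it is lower semicontinuous and convex in $x$.

If $1+\varphi(s,x)\le H(s)$, the point $x'$ in (3.2) satisfies

$$1+\varphi(t,x')\le H(s)\Big(1+\int_s^t\beta\Big)\le H(t).$$

It follows that $\hat\varphi$ satisfies (3.4), with $\sqrt{8E}\,\omega$ in place of $\omega$. Let $u$ be the corresponding solution. By (3.7),

$$1+\varphi(t,u(t))\le E+4E\int_0^t\omega^2+8E\int_0^t\beta\le2E<H(t).$$

Let $z\neq u(t)$ with $\varphi(t,z)<\infty$, and take a geodesic from $u(t)$ to $z$ along which $\varphi(t,\cdot)$ is convex. The last inequality shows that this geodesic begins with an arc on which $\hat\varphi(t,\cdot)$ is finite. On that arc, $\hat\varphi(t,\cdot)$ differs from $\varphi(t,\cdot)$ by a constant. By locality, $u$ satisfies (3.1) for $\varphi$. This completes the proof of Proposition 3a. ∎

## REFERENCES

1. S. ALEXANDER, V. KAPOVITCH, AND A. PETRUNIN, "Alexandrov Geometry: Foundations," Amer. Math. Soc., Providence, 2024.
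2. L. AMBROSIO, N. GIGLI, AND G. SAVARÉ, "Gradient Flows in Metric Spaces and in the Space of Probability Measures," 2nd ed., Birkhäuser, Basel, 2008.
3. F. BERNICOT AND J. VENEL, Sweeping process by prox-regular sets in Riemannian Hilbert manifolds, *J. Differential Equations* **259** (2015); arXiv:1501.07207.
4. YU. BURAGO, M. GROMOV, AND G. PERELMAN, A. D. Alexandrov spaces with curvature bounded below, *Russian Math. Surveys* **47** (1992), no. 2, 1–58.
5. S. DI MARINO, B. MAURY, AND F. SANTAMBROGIO, Measure sweeping processes, *J. Convex Anal.* **23** (2016), 567–601.
6. I. EKELAND, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
7. A. ESKIN, D. FISHER, AND K. WHYTE, Coarse differentiation of quasi-isometries I, *Ann. of Math.* **176** (2012), 221–260.
8. L. C. F. FERREIRA AND J. C. VALENCIA-GUEVARA, Gradient flows of time-dependent functionals in metric spaces and applications to PDEs, *Monatsh. Math.* **185** (2018), 231–268.
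9. N. KENMOCHI, Solvability of nonlinear evolution equations with time-dependent constraints and applications, *Bull. Fac. Educ. Chiba Univ.* **30** (1981), 1–87.
10. A. LYTCHAK, Open map theorem for metric spaces, *St. Petersburg Math. J.* **17** (2006), 477–491.
11. A. LYTCHAK AND A. PETRUNIN, Short retractions of CAT(1) spaces, *Proc. Amer. Math. Soc.* **149** (2021), 1247–1257.
12. N. MALTUGUEVA AND N. POGODAEV, Modeling of crowds in the regions with moving obstacles via measure sweeping processes, arXiv:2007.04605.
13. J. J. MOREAU, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* **26** (1977), 347–374.
14. M. MURATORI AND G. SAVARÉ, Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties, *J. Funct. Anal.* **278** (2020), 108347.
15. S. OHTA, Gradient flows on Wasserstein spaces over compact Alexandrov spaces, *Amer. J. Math.* **131** (2009), 475–516.
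16. V. RECUPERO AND F. STRA, Excess-continuous prox-regular sweeping processes, arXiv:2507.21646.
17. G. SAVARÉ, Gradient flows and diffusion semigroups in metric spaces under lower curvature bounds, *C. R. Math. Acad. Sci. Paris* **345** (2007), 151–154.
18. V. A. SHARAFUTDINOV, The Pogorelov–Klingenberg theorem for manifolds homeomorphic to $\mathbf R^n$, *Siberian Math. J.* **18** (1977).
19. C. VILLANI, "Optimal Transport: Old and New," Springer, Berlin, 2009.
20. Splitting the squared distance: EVI gradient flows beyond one-sided curvature, preprint (2026), arXiv:2612.09936.
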